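# Backward Conformal Prediction without a Stability Assumption: Leave-One-Out Is Nearly Optimal for Every Monotone Size Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

Backward Conformal Prediction limits the size of a prediction set and reports a leave-one-out estimate $\hat\alpha^{\rm LOO}$ of the expected miscoverage level $\mathbb E[\tilde\alpha]$. Its root-$n$ guarantee requires bounded scores. When the size depends on the calibration set, it also requires a stability assumption that bounds the estimation error directly. We remove both requirements for *monotone* size rules, which respond to harder calibration data by allowing larger sets. For every such rule and every distribution with finite score variance, the error of $\hat\alpha^{\rm LOO}$ is at most $O(\sqrt{\log n})$ times the sum of a root-$n$ term and the local minimax risks at sample sizes $n-1$ and $n$. This factor is sharp up to $\sqrt{\log\log n}$. It becomes a constant when hardness takes finitely many values, and then leave-one-out is locally uniformly root-$n$ consistent if and only if some estimator is. For constant rules we show that finite variance is the exact condition for the root-$n$ rate, and we prove a central limit theorem. The main tool is a reverse form of Hájek's projection inequality for symmetric monotone statistics.

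## 1 Introduction

Conformal prediction [Vovk et al., 2005] turns a score $S:\mathcal X\times\mathcal Y\to[0,\infty)$ and a calibration set $D_n=(Z_1,\dots,Z_n)$, with $Z_i=(X_i,Y_i)$, into a prediction set with prescribed coverage. Gauthier, Bach and Jordan [2025] proposed to prescribe the size instead. In their Backward Conformal Prediction, a *size constraint rule* assigns a budget $\mathcal T(D_n,X_{\rm test})$, and $\tilde\alpha$ is the smallest level at which an e-value prediction set meets that budget. Coverage is at least $1-\mathbb E[\tilde\alpha]$ up to a first-order approximation. Their main result makes this unknown number accessible through a leave-one-out estimator:

$$
|\hat\alpha^{\rm LOO}-\mathbb E[\tilde\alpha]|=O_P(n^{-1/2}).\tag{1}
$$

For a constant rule, they prove (1) when $0<S_{\min}\le S\le S_{\max}$ and two nondegeneracy conditions, (P1) and (P2), hold almost surely. Meghrazi and Li [2026] have since removed (P1), (P2) and the lower bound on $S$, while keeping the upper bound. For a general rule, Gauthier et al. assume (P3), an almost-sure inequality whose left-hand side is $n$ times the error in (1). They leave its relaxation open.

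Some restriction is unavoidable. If a rule enlarges its sets when an empirical error rate crosses a threshold, then near that threshold $\mathbb E[\tilde\alpha]$ can differ by a constant between distributions that cannot be reliably distinguished. We therefore ask whether leave-one-out succeeds *whenever estimation is possible*. We answer this for the following class.

**Definition 1.1 (Monotone rule).** A rule is *monotone* if there is a measurable *hardness* $H:\mathcal X\times\mathcal Y\to\mathbb R$ such that $\mathcal T(D_m,x)=\tau(H(Z_1),\dots,H(Z_m);x)$, where:

- **(M1)** $\tau$ is symmetric and nondecreasing in its first $m$ arguments;
- **(M2)** whenever $h_1\le\dots\le h_m$,
$$\tau(h_1,\dots,h_{m-1};x)\le\tau(h_1,\dots,h_m;x)\le\tau(h_2,\dots,h_m;x).$$

Condition (M2) says that discarding the hardest point cannot raise the budget, and discarding the easiest cannot lower it. Both conditions hold for every functional of the empirical law of $H$ that is nondecreasing in the stochastic order. No continuity is required, the dependence on $x$ is arbitrary, and one calibration point may change the budget at every $x$. Two examples illustrate the definition.

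**Capped split conformal prediction.** A practitioner takes the size of the split conformal set at level $\alpha_0$ and clips it to a range $[\mathcal T_{\min},\mathcal T_{\max}]$. Here $H=S$.

**Shortlists tuned on calibration data.** A practitioner lengthens a list of candidate diagnoses, up to a cap, until its empirical miss rate is at most $\alpha_0$. Here $H$ is the rank of the true label, which takes at most $|\mathcal Y|$ values.

For monotone rules, Theorem 3.2 proves (1) under a nearly necessary condition on the influence function of the target. Our main result, Theorem 3.3, needs no such condition and compares leave-one-out with every other estimator.

## 2 Method

We leave the estimator unchanged. Our analysis replaces the mean calibration score by its expectation, and then bounds the fluctuations of the estimator by the sensitivity of its target.

Throughout, $n\ge3$, all data are i.i.d. from $P$, and all functions are measurable. We assume $\mu:=\mathbb E[S(X,Y)]\in(0,\infty)$ and set $\kappa:=\operatorname{sd}(S(X,Y))/\mu$. Size is measured by a $\sigma$-finite measure $\lambda$ on $\mathcal Y$, such as counting measure in classification or Lebesgue measure in regression.

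### 2.1 The adaptive level and its oracle version

For a calibration set $D$ of size $m$ with mean score $\bar S$, the level of Gauthier et al. is

$$
\tilde\alpha(D,x):=\inf\Big\{\alpha\in(0,1):\ \lambda\Big\{y:\frac{(m+1)S(x,y)}{m\bar S+S(x,y)}<\frac1\alpha\Big\}\le\mathcal T(D,x)\Big\},
$$

with $\inf\varnothing=1$. Writing $D_{-j}$ for $D_n$ without $Z_j$, the target and the estimator are

$$
\theta_m(P):=\mathbb E[\tilde\alpha(D_m,X_{\rm test})],\qquad
\hat\alpha^{\rm LOO}:=\frac1n\sum_{j=1}^n\tilde\alpha(D_{-j},X_j).
$$

Thus $\theta_n:=\theta_n(P)$ is the quantity $\mathbb E[\tilde\alpha]$ in (1). Define

$$
W(x,t):=\sup\{w\ge0:\lambda\{y:S(x,y)<w\}\le t\},\qquad a(s,w):=\min(1,s/w),
$$

with $a(s,0)=1$ and $a(s,\infty)=0$. In classification, $W(x,t)$ is the $(t+1)$-th smallest score at $x$. For a budget below $\lambda(\mathcal Y)$,

$$
\tilde\alpha(D,x)=\frac{1+m\,a(\bar S,W)}{m+1},\qquad W=W(x,\mathcal T(D,x)).\tag{2}
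$$

Versions of this formula appear in Liu et al. [2026] and Meghrazi and Li [2026]. When $\bar S=0$ the e-value ratio may be undefined, and we take (2) as the definition.

**Lemma 2.1.** *For every rule and every $s>0$,*
$$
|\tilde\alpha(D,x)-a(s,W)|\le\frac1{m+1}+\frac m{m+1}\frac{|\bar S-s|}{s}.
$$

Call $\alpha^\circ(D,x):=a(\mu,W)$ the *oracle level*. For $m\in\{n-1,n\}$, the lemma gives

$$
\|\tilde\alpha(D_m,X_{\rm test})-\alpha^\circ(D_m,X_{\rm test})\|_2\le\varepsilon_n:=\frac1n+\frac\kappa{\sqrt n}.\tag{3}
$$

### 2.2 Sensitivity of the target

We measure sensitivity in two ways. The first is the *influence function*

$$
\psi_m(z):=m\big(\mathbb E[\alpha^\circ(D_m,X_{\rm test})\mid Z_1=z]-\mathbb E[\alpha^\circ(D_m,X_{\rm test})]\big).
$$

It is the derivative of the mean oracle level when the calibration law is contaminated at $z$, with $\mu$ and the test law held fixed. We use the Lorentz norm $\|\psi\|_{2,1}:=\int_0^\infty\sqrt{P(|\psi|>y)}\,dy$. It satisfies $\|\psi\|_2\le\|\psi\|_{2,1}\le\frac p{p-2}\|\psi\|_p$ for every $p>2$.

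The second is the *local modulus*

$$
\omega_m:=\sup_{Q\in\mathcal B_m}|\theta_m(Q)-\theta_m(P)|,\qquad \mathcal B_m:=\{Q:\chi^2(Q\|P)\le1/m\}.
$$

Up to a constant, this is the local minimax risk:

$$
\frac{\omega_m}6\le\inf_{\hat\theta}\sup_{Q\in\mathcal B_m}\mathbb E_Q|\hat\theta(D_m)-\theta_m(Q)|\le\omega_m.\tag{4}
$$

The infimum includes estimators that know both $P$ and the rule. The standard two-point proof is recalled in Appendix B.4.

### 2.3 A reverse Hájek inequality

Let $R$ be a symmetric function of independent uniform variables $U_1,\dots,U_m$, and let $r(u):=\mathbb E[R\mid U_1=u]$. The projection inequality of Hájek [1968] gives $\operatorname{sd}(R)\ge\sqrt m\,\|r-\mathbb Er\|_2$. In general there is no converse, since $r$ can be constant while $R$ fluctuates. Monotonicity provides one.

For $\underline t:=\min(t,1-t)$ and a bounded nondecreasing $g$ on $(0,1)$, put

$$
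\rho_m(t):=\min\big(m\underline t,\sqrt{m\underline t}\big),\qquad I_m(g):=\int_{(0,1)}\rho_m\,dg=-\int_0^1\rho_m'(u)g(u)\,du.
$$

**Proposition 2.2.** *Let $m\ge2$, and let $R:(0,1)^m\to[0,1]$ be symmetric and nondecreasing in each coordinate. If $R'$ is an independent copy of $R$, then*
$$
\mathbb E|R-\mathbb ER|\le\mathbb E|R-R'|\le32\,I_m(r)\le32\sqrt{2m}\,\|r-\mathbb Er\|_{2,1}.
$$

The quantity $I_m(r)$ is *linear* in $R$. We will identify it with the derivative of $\mathbb ER$ along one perturbation of the sampling law, the same for every $R$.

## 3 Theoretical analysis

All proofs are in Appendix B.

### 3.1 Rules that ignore the calibration set

We start with $\mathcal T(D,x)=t(x)$, which includes constant rules. Write $W:=W(X,t(X))$.

**Theorem 3.1.** *For such a rule, the following hold.*

1. *The mean squared error satisfies $\|\hat\alpha^{\rm LOO}-\theta_n\|_2\le(\frac12+2\kappa)/\sqrt n+2/n$.*
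2. *If $\kappa<\infty$ and $P(W=\mu)=0$, then, with $b:=\mathbb E[W^{-1}\mathbb 1\{W>\mu\}]$,*
$$\sqrt n(\hat\alpha^{\rm LOO}-\theta_n)\Rightarrow\mathcal N\big(0,\operatorname{Var}(a(\mu,W)+bS(X,Y))\big).$$
3. *If $P(\mu<W<\infty)>0$, then (1) holds if and only if $\kappa<\infty$.*

Part 1 contains Theorems 3.1 and 3.3 of Gauthier et al. and permits unbounded scores such as cross-entropy. For bounded scores $\kappa\le\sqrt{S_{\max}/\mu}$, whereas their explicit bound scales as $S_{\max}^2/(\mu S_{\min})$. The condition in part 3 ensures that the level responds to the mean score near $\mu$.

### 3.2 Monotone rules

For monotone rules, the influence function controls the error from both sides.

**Theorem 3.2.** *For every monotone rule and every $P$ with $\kappa<\infty$,*
$$
\sqrt n\,\mathbb E|\hat\alpha^{\rm LOO}-\theta_n|\le4+2\kappa+113\big(\|\psi_{n-1}\|_{2,1}+\|\psi_n\|_{2,1}\big),
$$
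$$
\sqrt n\,\|\hat\alpha^{\rm LOO}-\theta_n\|_2\ge\|\psi_{n-1}\|_2-\kappa-\tfrac32 .
$$

Thus (1) holds if $(\psi_m)$ is bounded in $L^p$ for some $p>2$. Boundedness in $L^2$ is necessary for the root-$n$ rate in mean square. Unlike (P3), these conditions involve only the mean effect of one observation.

The next theorem is our main result. Let $K\in\{1,2,\dots,\infty\}$ be the cardinality of the support of $H$ under $P$, and set

$$\ell_n:=\min(K,\,2+\log n).$$

**Theorem 3.3.** *There is a universal constant $C$ such that, for every monotone rule and every $P$ with $\kappa<\infty$,*
$$
\mathbb E|\hat\alpha^{\rm LOO}-\theta_n|\le C\sqrt{\ell_n}\,\Big(\omega_{n-1}+\omega_n+\frac{1+\kappa}{\sqrt n}\Big).
$$

By (4), this compares leave-one-out with the best estimator tailored to a neighborhood of $P$. The proof has three steps. Proposition 2.2 first bounds the fluctuations of the oracle estimator by a linear functional. Condition (M2) then bounds the change from $n-1$ to $n$ observations in the same way. Finally, an exponential tilt of $P$ converts these functionals into differences of targets within $\mathcal B_m$.

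Call an estimator *locally uniformly root-$n$ consistent at $P$* if

$$
\lim_{M\to\infty}\limsup_{n\to\infty}\sup_{Q\in\mathcal B_n}Q^n\big(\sqrt n\,|\hat\theta_n-\theta_n(Q)|>M\big)=0.
$$

**Corollary 3.4.** *For a monotone rule with $K<\infty$ and $\kappa<\infty$, the following are equivalent:*

1. *$\hat\alpha^{\rm LOO}$ is locally uniformly root-$n$ consistent at $P$;*
2. *some estimator is locally uniformly root-$n$ consistent at $P$;*
3. *$\omega_n=O(n^{-1/2})$.*

*If $K=\infty$, statement 2 still implies $\mathbb E|\hat\alpha^{\rm LOO}-\theta_n|=O(\sqrt{\log n/n})$.*

A bounded monotone budget cannot be highly sensitive at many distributions. The root-$n$ rate therefore holds on average with no condition on $\psi_m$ or $\omega_m$.

**Corollary 3.5.** *Consider classification with integer budgets, $2\le K<\infty$ and $\kappa<\infty$. Let $dP^{(s)}\propto e^{sH}dP$. There is a constant $C'$, independent of $n$ and of the rule, such that every rule monotone in $H$ satisfies*
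$$
\int_{-1}^1\mathbb E_{P^{(s)}}\big|\hat\alpha^{\rm LOO}-\theta_n(P^{(s)})\big|\,ds\le\frac{C'}{\sqrt n}.
$$

**Remark 3.6 (Actual miscoverage).** The set $\{y:S(x,y)<W(x,\mathcal T(D,x))\}$ always meets the budget. It equals the backward conformal set when $\bar S>0$ and $0<\tilde\alpha<1$. Theorems 3.2 and 3.3 also hold for the leave-one-out miss frequency of this set, as an estimator of its actual miscoverage probability. One defines $\psi_m$ and $\omega_m$ from the miss indicator and drops $\kappa$. This version needs neither a moment condition nor a Taylor approximation.

### 3.3 General case

Theorem 3.3 is nearly sharp, and it fails without monotonicity.

**Proposition 3.7.** *The following examples exist with $|\mathcal Y|=3$ and $\kappa=0$.*

1. *There are universal constants $c,d_0>0$ such that, for every integer $d$ with $d_0\le d\le\frac14\log_2n$, some $P$ and some monotone rule have $\ell_n=d+1$ and*
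$$\mathbb E|\hat\alpha^{\rm LOO}-\theta_n|\ge c\sqrt{d/\log d}\;\big(\omega_{n-1}+\omega_n+n^{-1/2}\big).$$
2. *For some $P$ and some symmetric nonmonotone rule with $K=2$, the modulus $\omega_n$ decays exponentially, while $|\hat\alpha^{\rm LOO}-\theta_n|\to1/16$ in probability.*

Arbitrary rules thus need a further hypothesis. Our tools give one in terms of how often an added observation changes the budget. Define

$$
\Delta:=\mathbb P\big(\mathcal T(D_n,X_{\rm test})\ne\mathcal T(D_{n-1},X_{\rm test})\mid D_n\big),\qquad\gamma_n:=\mathbb E\sqrt{\mathbb E[\Delta^2\mid D_{n-1}]}.
$$

**Proposition 3.8.** *For every rule symmetric in the calibration points, if $\kappa<\infty$, then $|\hat\alpha^{\rm LOO}-\theta_n|=O_P(n^{-1/2}+\sqrt n\,\gamma_n)$.*

This is close to classical stability theory. The Efron–Stein inequality would give the same statement with the larger quantity $\|\Delta\|_2$ in place of $\gamma_n$.

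## 4 Examples

Both rules from the introduction have the form $\mathcal T(D_m,x)=t(x,H_{(k_m)})$. Here $H_{(k)}$ is the $k$-th smallest hardness, $t(x,\cdot)$ is nondecreasing, and $k_m-k_{m-1}\in\{0,1\}$. These properties imply (M1) and (M2).

For capped split conformal prediction, take $k_m=\min(m,\lceil(1-\alpha_0)(m+1)\rceil)$. Let $F$ be the distribution function of $H$, and define the mean oracle level at quantile $u$ by

$$G(u):=\mathbb E\,a\big(\mu,W(X,t(X,F^{-1}(u)))\big).$$

Suppose that $G$ is $L$-Lipschitz near $1-\alpha_0$, and write $H_i=F^{-1}(U_i)$. As $U_1$ moves from $0$ to $1$, the order statistic $U_{(k_m)}$ crosses one spacing of the other $m-1$ uniforms. That spacing has mean length $1/m$. By Hoeffding's inequality it lies near $1-\alpha_0$ except with exponentially small probability. Hence $\|\psi_m\|_\infty\le L+o(1)$, and Theorem 3.2 gives (1). Theorem 3.3 applies even if $G$ is discontinuous.

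For tuned shortlists, take $k_m=\lceil(1-\alpha_0)m\rceil$ and $t(x,h)=\min(h,\mathcal T_{\max})$. Since $K\le|\mathcal Y|$, Corollaries 3.4 and 3.5 apply. Suppose that no population top-$k$ miss rate equals $\alpha_0$. Then the budget takes a single value except with exponentially small probability, whatever the value of $Z_1$. Thus $\|\psi_m\|_\infty\to0$, and (1) holds.

## 5 Conclusion

For monotone size rules, the accuracy of leave-one-out is governed by the sensitivity of the quantity it estimates. This replaces (P3) by a comparison with the local minimax risk, and it replaces bounded scores by finite variance.

Some questions remain. A factor $\sqrt{\log\ell_n}$ separates Theorem 3.3 from Proposition 3.7. Our optimality result also requires one hardness ordering common to all test points. It does not cover the nearest-neighbor entropy rule in the experiments of Gauthier et al. For such rules, Proposition 3.8 is an alternative to their Theorem 3.5, and $\gamma_n$ must be bounded separately.

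## References

- S. Bobkov and F. Götze. Discrete isoperimetric and Poincaré-type inequalities. *Probab. Theory Related Fields* 114, 1999.
- O. Bousquet and A. Elisseeff. Stability and generalization. *JMLR* 2, 2002.
- D. Burkholder. Distribution function inequalities for martingales. *Ann. Probab.* 1, 1973.
- T. Cai and M. Low. A framework for estimation of convex functions. *Statist. Sinica* 25, 2015.
- D. Donoho and J. Jin. Higher criticism for detecting sparse heterogeneous mixtures. *Ann. Statist.* 32, 2004.
- D. Donoho and R. Liu. Geometrizing rates of convergence, II. *Ann. Statist.* 19, 1991.
- V. Feldman, S. Kale, V. Raman, K. Talwar and A. Tewari. A unified framework for probability estimation of data-dependent events. arXiv:2610.41244, 2026.
- E. Friedgut and G. Kalai. Every monotone graph property has a sharp threshold. *Proc. Amer. Math. Soc.* 124, 1996.
- E. Gauthier, F. Bach and M. I. Jordan. Backward conformal prediction. *NeurIPS*, 2025. arXiv:2505.13732.
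- J. Hájek. Asymptotic normality of simple linear rank statistics under alternatives. *Ann. Math. Statist.* 39, 1968.
- G. Kalai and E. Mossel. Sharp thresholds for monotone non Boolean functions and social choice theory. arXiv:1011.3566, 2010.
- J. Liu, H. Zeng and H. Wei. Improving backward conformal prediction via non-conformity score transformation. *ICML*, 2026. arXiv:2602.01733.
- Y. Luo and R. F. Barber. The limits of assumption-free tests for algorithm performance. arXiv:2402.07388, 2024.
- A. Meghrazi and Y. Li. Backward conformal prediction under covariate shift. arXiv:2610.16048, 2026.
- W. Rogers and T. Wagner. A finite sample distribution-free performance bound for local discrimination rules. *Ann. Statist.* 6, 1978.
- M. Talagrand. Isoperimetry, logarithmic Sobolev inequalities on the discrete cube, and Margulis' graph connectivity theorem. *Geom. Funct. Anal.* 3, 1993.
- V. Vovk, A. Gammerman and G. Shafer. *Algorithmic Learning in a Random World*. Springer, 2005.

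## A Further related work

The closest follow-ups to Gauthier et al. [2025] are Liu et al. [2026] and Meghrazi and Li [2026]. The former tighten the reported level by transforming the score, and obtain the rate (1) for the transformed procedure under regularity conditions. The latter treat covariate shift with a constant budget, bounded scores and bounded weights. We study the original estimator and ask how it compares with all estimators when the budget depends on the data.

Stability bounds for leave-one-out go back to Rogers and Wagner [1978]; see also Bousquet and Elisseeff [2002] and Feldman et al. [2026]. Lemma B.2 is the classical covariance argument from this literature. It compares the estimator with a risk conditional on the sample. The marginal target $\theta_n$ also requires that conditional risk to concentrate, which is the role of Proposition 2.2. Luo and Barber [2024] establish limits on assumption-free inference about marginal performance.

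Moduli of continuity as benchmarks come from Donoho and Liu [1991], and in local form from Cai and Low [2015]. Proposition 2.2 is related to the discrete isoperimetric inequalities of Talagrand [1993] and Bobkov and Götze [1999]. Its proof uses a standard martingale truncation [Burkholder, 1973]. Combining such an inequality with a Margulis–Russo derivative formula is the usual route to sharp thresholds [Friedgut and Kalai, 1996; Kalai and Mossel, 2010]. We are not aware of an earlier bound of this form by the first projection for arbitrary ordered alphabets. The multiscale example in Proposition 3.7 is inspired by higher criticism [Donoho and Jin, 2004].

## B Proofs

### B.1 Rules that ignore the calibration set

**Proof of (2) and Lemma 2.1.** By continuity from below, $\lambda\{y:S(x,y)<w\}\le t$ if and only if $w\le W(x,t)$. Suppose $\bar S>0$. For $\alpha\le1/(m+1)$, the e-value set is all of $\mathcal Y$. For larger $\alpha$ it is

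$$\Big\{y:S(x,y)<\frac{m\bar S}{(m+1)\alpha-1}\Big\}.$$

Solving for the smallest feasible $\alpha$ gives (2) when the budget is below $\lambda(\mathcal Y)$. Otherwise $\tilde\alpha=0$ and $W=\infty$. In all cases,

$$0\le\tilde\alpha-\frac m{m+1}a(\bar S,W)\le\frac1{m+1}.$$

The function $a(\cdot,W)$ is concave, nondecreasing and $[0,1]$-valued. Hence $a(\bar S,W)$ lies between $a(s,W)$ and $a(s,W)\bar S/s$, and so $|a(\bar S,W)-a(s,W)|\le|\bar S-s|/s$. Since $a(s,W)/(m+1)$ also lies in $[0,1/(m+1)]$, the lemma follows. ∎

Put $\hat\alpha^\circ:=\frac1n\sum_j\alpha^\circ(D_{-j},X_j)$ and $\theta_n^\circ:=\mathbb E[\alpha^\circ(D_n,X_{\rm test})]$. For every rule, (3) gives

$$
\|\hat\alpha^{\rm LOO}-\hat\alpha^\circ\|_2\le\varepsilon_n,\qquad|\theta_n-\theta_n^\circ|\le\varepsilon_n.\tag{5}
$$

**Proof of Theorem 3.1.** *Part 1.* Here $\hat\alpha^\circ$ averages $n$ i.i.d. variables in $[0,1]$ with mean $\theta_n^\circ$. Its standard deviation is at most $1/(2\sqrt n)$. Apply (5).

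*Part 2.* Let $S_j:=S(X_j,Y_j)$, with sample mean $\bar S$, and let $W_j:=W(X_j,t(X_j))$. Define $g(s):=\mathbb E\,a(s,W)$ and $g_n(s):=\frac1n\sum_ja(s,W_j)$.

Deleting $Z_j$ changes the mean score by $(\bar S-S_j)/(n-1)$, and $\sum_j|S_j-\bar S|\le2n\bar S$. Lemma 2.1 with $s=\bar S$ therefore gives

$$
|\hat\alpha^{\rm LOO}-g_n(\bar S)|\le3/n,\qquad|\theta_n-\mathbb Eg(\bar S)|\le1/n.\tag{6}
$$

The case $\bar S=0$ follows directly from (2). Each $a(s,\cdot)$ is monotone with values in $[0,1]$. Thus $\sup_s|g_n(s)-g(s)|$ is at most the Kolmogorov distance between the empirical and true laws of $W$. This distance tends to zero almost surely and is $O_P(n^{-1/2})$.

The functions $g_n$ and $g$ are concave, and $g'(\mu)=b$. Sandwiching chord slopes of $g_n$ near $\mu$ between slopes over fixed intervals on either side gives

$$g_n(\bar S)=g_n(\mu)+(b+o_P(1))(\bar S-\mu).$$

The remainder $g(s)-g(\mu)-b(s-\mu)$ is $o(|s-\mu|)$ at $\mu$, and is bounded in absolute value by $2|s-\mu|/\mu$. Since $\sqrt n(\bar S-\mu)$ is bounded in $L^2$, uniform integrability gives $\mathbb Eg(\bar S)=g(\mu)+o(n^{-1/2})$. Now (6) and the ordinary central limit theorem prove the claim.

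*Part 3.* Sufficiency is part 1. Conversely, suppose (1) holds. By (6) and the uniform bound on $g_n-g$, neither of which needs a second moment, $\sqrt n(g(\bar S)-\theta_n)$ is tight. So is $\sqrt n(g(\bar S)-g(\bar S'))$, for an independent copy $\bar S'$.

The hypothesis gives $c,\eta>0$ such that $|g(s)-g(s')|\ge c|s-s'|$ on $[0,\mu+\eta]$. By the law of large numbers, $\sqrt n(\bar S-\bar S')$ is therefore tight.

Let $\chi$ be the characteristic function of $S_1-S_1'$, which takes values in $[0,1]$. Tightness provides $u>0$ such that $\chi(u/\sqrt n)^n\ge1/2$ for all $n$. Hence $n(1-\chi(u/\sqrt n))\le\log2$. Fatou's lemma gives $u^2\,\mathbb E(S_1-S_1')^2/2\le\log2$, so $\kappa<\infty$. ∎

### B.2 The reverse Hájek inequality

**Lemma B.1.** *Let $(M_k)_{k=0}^{m-1}$ be a nonnegative martingale with mean $\Lambda$ for a filtration $(\mathcal F_k)$. Let $\xi_k$ be martingale differences with $\mathbb E[\xi_k^2\mid\mathcal F_{k-1}]\le M_{k-1}^2/m$, and let $\eta_k$ satisfy $\mathbb E|\eta_k|\le2\Lambda/m$. Then, for $y>0$,*
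$$\mathbb P\Big(\Big|\sum_{k=1}^m(\xi_k+\eta_k)\Big|\ge y\Big)\le\frac{8\Lambda}y.$$

**Proof.** The maximal inequality gives $\mathbb P(\max_kM_k>y/2)\le2\Lambda/y$. Outside this event, $\sum_k\xi_k$ equals $\Xi:=\sum_k\xi_k\mathbb 1\{M_{k-1}\le y/2\}$. By orthogonality, $\mathbb E\Xi^2\le y\Lambda/2$, so $\mathbb P(|\Xi|\ge y/2)\le2\Lambda/y$. Markov's inequality gives $\mathbb P(|\sum_k\eta_k|\ge y/2)\le4\Lambda/y$. Add the three bounds. ∎

**Proof of Proposition 2.2.** The first inequality is Jensen's.

*Step 1: one variable.* For bounded nondecreasing $g$ and almost every $u$,

$$g(u)-\mathbb Eg=\int\big(\mathbb 1\{u>t\}-(1-t)\big)\,dg(t).$$

Minkowski's inequality gives $\operatorname{sd}(g)\le\int\sqrt{\underline t}\,dg$ and $\mathbb E|g-\mathbb Eg|\le2\int\underline t\,dg$.

Let $g^{\rm b}(u)$ be $g$ evaluated at $u$ clipped to $[1/m,1-1/m]$, and let $g^{\rm e}:=g-g^{\rm b}$. Both are nondecreasing. The measure $dg^{\rm b}$ is carried by $\{\underline t\ge1/m\}$, where $\rho_m=\sqrt{m\underline t}$. The measure $dg^{\rm e}$ is carried by $\{\underline t\le1/m\}$, where $\rho_m=m\underline t$. Therefore

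$$
\operatorname{sd}(g^{\rm b})\le\frac{I_m(g)}{\sqrt m},\qquad\mathbb E|g^{\rm e}-\mathbb Eg^{\rm e}|\le\frac{2I_m(g)}m.\tag{7}
$$

*Step 2: one martingale controls all increments.* Let $\mathcal F_k:=\sigma(U_1,\dots,U_k)$ and

$$g_k(u):=\int_{(0,1)^{m-k}}R(U_1,\dots,U_{k-1},u,v)\,dv.$$

The Doob decomposition is $R-\mathbb ER=\sum_k(g_k(U_k)-\int_0^1g_k)$. For $v\in(0,1)^{m-1}$, set $\Gamma(v):=I_m(R(v,\cdot))\ge0$. Symmetry of $R$ and linearity of $I_m$ give

$$M_{k-1}:=I_m(g_k)=\mathbb E[\Gamma(U_1,\dots,U_{m-1})\mid\mathcal F_{k-1}].$$

Thus $(M_k)$ is a nonnegative martingale with mean $I_m(r)$. Take $\xi_k:=g_k^{\rm b}(U_k)-\int_0^1g_k^{\rm b}$ and $\eta_k:=g_k^{\rm e}(U_k)-\int_0^1g_k^{\rm e}$. By (7) and Lemma B.1,

$$\mathbb P(|R-\mathbb ER|\ge1/2)\le16\,I_m(r).$$

*Step 3: level sets.* If $R$ is an indicator with mean $p$, the last probability is at least $\min(p,1-p)$. Hence $p(1-p)\le16I_m(r)$.

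For general $R$, apply this to each indicator $\mathbb 1\{R>y\}$, which is again symmetric and nondecreasing. Denote its mean by $p_y$ and its projection by $r_y$. Since $r=\int_0^1r_y\,dy$,

$$
\mathbb E|R-R'|=2\int_0^1p_y(1-p_y)\,dy\le32\int_0^1I_m(r_y)\,dy=32\,I_m(r).\tag{8}
$$

*Step 4: the Lorentz norm.* With $g:=r-\mathbb Er$, integration over level sets gives

$$
I_m(r)\le\sqrt m\int_{\mathbb R}\sqrt{\min\{\mathbb P(g\le y),\mathbb P(g>y)\}}\,dy\le\sqrt{2m}\,\|g\|_{2,1}.
$$

For the last step, split the integral at $0$ and use $\sqrt p+\sqrt q\le\sqrt{2(p+q)}$. ∎

### B.3 Leave-one-out for monotone rules

For $m\in\{n-1,n\}$, let $f_m(D_m;z)\in[0,1]$ be symmetric in $D_m$. Put $R_m(D_m):=\int f_m(D_m;z)\,dP(z)$.

**Lemma B.2.** *Let $\zeta_j:=f_{n-1}(D_{-j};Z_j)-R_{n-1}(D_{-j})$. Let $\beta$ be the expected absolute change in $f_{n-1}(D_{n-1};Z_{\rm test})$ when one calibration point is replaced by an independent copy. Then*
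$$\mathbb E\Big(\frac1n\sum_j\zeta_j\Big)^2\le\frac1{4n}+2\beta.$$

**Proof.** We have $|\zeta_j|\le1$ and $\mathbb E\zeta_j^2\le1/4$. Obtain $\zeta_1'$ from $\zeta_1$ by resampling $Z_2$. Integrating over $Z_2$ first shows that $\mathbb E[\zeta_1'\zeta_2]=0$. Hence $|\mathbb E[\zeta_1\zeta_2]|\le\mathbb E|\zeta_1-\zeta_1'|\le2\beta$. Expand the square. ∎

Now suppose that $f_m(\cdot\,;z)$ depends only on the hardness values and satisfies (M1) and (M2) for every $z$. Represent $H_i=F^{-1}(U_i)$, where $F$ is the distribution function of $H$. Let $r_m(u):=\mathbb E[R_m\mid U_1=u]$ and $\Lambda_m:=I_m(r_m)$.

**Lemma B.3.** *Under these conditions,*
$$\mathbb E\Big|\frac1n\sum_jf_{n-1}(D_{-j};Z_j)-\mathbb ER_n\Big|\le\frac2{\sqrt n}+65(\Lambda_{n-1}+\Lambda_n).$$

**Proof.** The error is $T_1+T_2+T_3$, where

$$
T_1:=\frac1n\sum_j\zeta_j,\qquad T_2:=\frac1n\sum_j\big(R_{n-1}(D_{-j})-\mathbb ER_{n-1}\big),\qquad T_3:=\mathbb ER_{n-1}-\mathbb ER_n.
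$$

*Bound on $T_1$.* Let $m=n-1$. Replacing a coordinate $U$ by a larger $U'$ cannot decrease $f_m$, whatever the other arguments. Consequently

$$\beta=\mathbb E|r_m(U)-r_m(U')|=2\int t(1-t)\,dr_m(t)\le\frac{2\Lambda_m}{\sqrt m},$$

because $\rho_m(t)\ge\sqrt m\,\underline t$. Lemma B.2 and the arithmetic–geometric mean inequality give

$$\mathbb E|T_1|\le\frac1{2\sqrt n}+\frac1{\sqrt{n-1}}+\Lambda_{n-1}\le\frac2{\sqrt n}+\Lambda_{n-1}.$$

*Bound on $T_2$.* Proposition 2.2 gives $\mathbb E|T_2|\le32\Lambda_{n-1}$.

*Bound on $T_3$.* Fix $y$, and let $p:=\mathbb P(R_n>y)$ and $q:=\mathbb P(R_{n-1}>y)$. Deleting the smallest of $n$ uniforms leaves a vector with density $L=n\min_{i<n}u_i$ on $(0,1)^{n-1}$. Under the uniform law, $L$ has mean $1$ and variance $(n-1)/(n+1)\le1$. By (M2) and Cauchy–Schwarz,

$$p\le\mathbb E[L\,\mathbb 1\{R_{n-1}>y\}]\le q+\tfrac12.$$

Deleting the largest point gives $p\ge q-\frac12$ in the same way. Moreover,

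$$|p-q|\le p(1-q)+q(1-p)=p(1-p)+q(1-q)+(p-q)^2.$$

Since $(p-q)^2\le|p-q|/2$, we obtain $|p-q|\le2p(1-p)+2q(1-q)$. Integrating over $y$ and using (8) gives $|T_3|\le32(\Lambda_{n-1}+\Lambda_n)$. Add the three bounds. ∎

**Proof of Theorem 3.2.** Take $f_m(D;z):=1-\alpha^\circ(D,x)$ for $z=(x,y)$. This is a nondecreasing function of the budget, so it inherits (M1) and (M2). Lemma B.3 and (5) give

$$
\mathbb E|\hat\alpha^{\rm LOO}-\theta_n|\le\frac{4+2\kappa}{\sqrt n}+65(\Lambda_{n-1}+\Lambda_n).\tag{9}
$$

The variable $r_m-\mathbb Er_m$ has the law of $-\psi_m/m$. Hence $\Lambda_m\le\sqrt{2/m}\,\|\psi_m\|_{2,1}\le\sqrt{3/n}\,\|\psi_m\|_{2,1}$. The upper bound follows because $65\sqrt3<113$.

For the lower bound, separate the summand of $\hat\alpha^\circ$ in which $Z_1$ is the test point. This gives

$$\mathbb E[\hat\alpha^\circ\mid Z_1]-\mathbb E\hat\alpha^\circ=\frac{\psi_{n-1}(Z_1)+v(Z_1)}n,$$

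where $v$ is a $[0,1]$-valued function minus its mean, so $\|v\|_2\le1/2$. The $n$ such projections are orthogonal. Therefore $\sqrt n\operatorname{sd}(\hat\alpha^\circ)\ge\|\psi_{n-1}\|_2-\frac12$. Finally, (5) gives $\|\hat\alpha^{\rm LOO}-\theta_n\|_2\ge\operatorname{sd}(\hat\alpha^\circ)-\varepsilon_n$. ∎

### B.4 Comparison with the local minimax risk

For $Q\in\mathcal B_m$, we have $\mathbb E_{P^m}(dQ^m/dP^m)^2\le(1+1/m)^m\le e$. Cauchy–Schwarz then gives

$$
\mathbb E_{Q^m}|g|\le\sqrt e\,\|g\|_{L^2(P^m)},\qquad \mathrm{TV}(Q^m,P^m)\le\frac{\sqrt{e-1}}2<\frac23,\qquad\mathrm{TV}(Q,P)\le\frac1{2\sqrt m}.\tag{10}
$$

The risks of any estimator at $P$ and $Q$ sum to at least $(1-\mathrm{TV}(Q^m,P^m))\,|\theta_m(Q)-\theta_m(P)|$. This proves the lower bound in (4). The constant estimator $\theta_m(P)$ proves the upper bound.

**Lemma B.4.** *In the setting of Lemma B.3, for $m\in\{n-1,n\}$ there are $Q^+,Q^-\in\mathcal B_m$, independent of $R_m$, such that*
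$$\Lambda_m\le2\sqrt{\ell_n}\,\big(\mathbb E_{Q^+}R_m-\mathbb E_{Q^-}R_m\big).$$

**Proof.** *The direction.* The function $\rho_m$ is concave and vanishes at $0$ and $1$. Fix a nonincreasing version of $\rho_m'$ on $[0,1]$ with values in $[-m,m]$, and define

$$\varphi(h):=-\frac1m\int_0^1\rho_m'\big((1-v)F(h-)+vF(h)\big)\,dv.$$

Then $\varphi$ is nondecreasing, $|\varphi|\le1$, and $\varphi(H)=-\mathbb E[\rho_m'(U)\mid H]/m$. In particular $\mathbb E\varphi(H)=0$. Since $r_m(U)$ is a function of $H$, we also have $m\,\mathbb E[r_m(U)\varphi(H)]=\Lambda_m$.

Jensen's inequality gives

$$m\,\mathbb E\varphi^2\le\frac1m\int_0^1(\rho_m')^2=2+\frac12\log\frac m2.$$

The function $t\mapsto\min(mt,\sqrt{mt})$ is increasing and subadditive, so $|\rho_m(t)-\rho_m(t')|\le\sqrt{m|t-t'|}$. If $K<\infty$, summing over the atoms $h$ yields

$$m\,\mathbb E\varphi^2=\frac1m\sum_h\frac{(\rho_m(F(h))-\rho_m(F(h-)))^2}{F(h)-F(h-)}\le K.$$

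Thus $\mathbb E\varphi^2\le\ell_n/m$.

*The tilt.* Let $dP_s:=e^{s\varphi(H)-A(s)}dP$, where $A(s):=\log\mathbb Ee^{s\varphi}$, and let $s_0:=1/(2\sqrt{\ell_n})\le1/2$. We use $e^x\le1+x+x^2$ on $[-1,1]$. For $|s|\le s_0$, it gives

$$0\le A(s)\le\frac1{4m},\qquad\chi^2(P_s\|P)\le\mathbb Ee^{2s\varphi}-1\le\frac1m.$$

So $Q^\pm:=P_{\pm s_0}$ belong to $\mathcal B_m$.

*The derivative.* Let $\vartheta(s):=\mathbb E_{P_s}R_m$, with the function $R_m$ held fixed. Let $V$ be a vector of $m-1$ hardness values and let $H,H'$ be two more, all independent. Differentiation and symmetry give

$$
\vartheta'(s)=m\operatorname{Cov}_{P_s}(R_m,\varphi(H_1))=\frac m2\,\mathbb E_P\Big[\big(R_m(V,H)-R_m(V,H')\big)\big(\varphi(H)-\varphi(H')\big)L_s\Big],
$$

where $L_s$ is the likelihood ratio of these $m+1$ variables. In particular $\vartheta'(0)=\Lambda_m$.

The factor multiplying $L_s$ is nonnegative by monotonicity. For $0\le s\le s_0$, we have pointwise

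$$L_s+L_{-s}\ge2\sqrt{L_sL_{-s}}=2e^{-(m+1)(A(s)+A(-s))/2}\ge2e^{-3/8}>1.$$

Hence $\vartheta'(s)+\vartheta'(-s)\ge\Lambda_m$. Integrating over $[0,s_0]$ proves the lemma. ∎

**Proof of Theorem 3.3.** Keep $f_m=1-\alpha^\circ$, and let $Q\in\mathcal B_m$. In $\theta_m(Q)$, first change the test law from $Q$ to $P$, and then replace $\tilde\alpha$ by $\alpha^\circ$. By (3) and (10),

$$|\theta_m(Q)-(1-\mathbb E_QR_m)|\le\frac1{2\sqrt m}+\sqrt e\,\varepsilon_n.$$

Apply this to $Q^\pm$. Lemma B.4 gives

$$\Lambda_m\le2\sqrt{\ell_n}\,\big(2\omega_m+m^{-1/2}+2\sqrt e\,\varepsilon_n\big).$$

Substitute into (9). ∎

For Remark 3.6, use $f_m(D;z):=\mathbb 1\{S(x,y)<W(x,\mathcal T(D,x))\}$ in the same proofs. It is nondecreasing in the budget. No oracle replacement is needed, so every $\varepsilon_n$ disappears.

**Proof of Corollary 3.4.** Statement 1 implies statement 2 trivially.

Assume statement 2. Choose $M$ so that the supremum in the definition is below $1/6$ for all large $n$. If some $Q\in\mathcal B_n$ had $|\theta_n(Q)-\theta_n(P)|>2M/\sqrt n$, the estimator would yield a test between $P^n$ and $Q^n$ with total error below $1/3$. This contradicts (10). So statement 3 holds, for any $K$, and Theorem 3.3 gives the assertion for $K=\infty$.

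Assume statement 3 and $K<\infty$. Theorem 3.3 and Markov's inequality give $P^n(\sqrt n|\hat\alpha^{\rm LOO}-\theta_n(P)|>M)=O(1/M)$, uniformly in $n$. By (10), this event has probability $O(M^{-1/2})$ under every $Q\in\mathcal B_n$. Since $\sqrt n\,\omega_n$ is bounded, statement 1 follows. ∎

**Proof of Corollary 3.5.** For $|s|\le1$, the density $dP^{(s)}/dP$ is bounded above and below by positive constants. In particular, the coefficient of variation of the score is bounded uniformly in $s$. The constants below are independent of $s$, $m$ and the rule.

Let $\bar{\mathcal T}(D_m):=\int\mathcal T(D_m,x)\,dP(x)\in[0,|\mathcal Y|]$, and let $g_s(h):=\mathbb E_{P^{(s)}}[\bar{\mathcal T}\mid H_1=h]$. Let $h_-<h_+$ be the extreme values of $H$. A change of budget has size at least $1$ and moves the oracle level by at most $1$. By (M1), the influence function at $P^{(s)}$ therefore satisfies

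$$\|\psi_m^{(s)}\|_\infty\le C_1m\,(g_s(h_+)-g_s(h_-)).$$

Since $g_s$ is nondecreasing,

$$
\frac d{ds}\mathbb E_{P^{(s)}}\bar{\mathcal T}=m\operatorname{Cov}_{P^{(s)}}(g_s(H),H)\ge m\,P^{(s)}(H=h_-)\,P^{(s)}(H=h_+)\,(h_+-h_-)\,(g_s(h_+)-g_s(h_-)).
$$

It follows that $\int_{-1}^1\|\psi_m^{(s)}\|_\infty\,ds\le C_2|\mathcal Y|$. Integrate the upper bound of Theorem 3.2, using $\|\psi\|_{2,1}\le\|\psi\|_\infty$. ∎

### B.5 General case

**Proof of Proposition 3.7.** In both parts, let $Y=1$ almost surely, and give the three labels scores $1,2,4$ at every $x$. For a budget $1+B$ with $B\in\{0,1\}$, formula (2) reads

$$
\tilde\alpha=\frac1{m+1}+\frac m{m+1}\Big(\frac12-\frac B4\Big).\tag{11}
$$

*Part 1.* Let $X=(U,J)$ be uniform on $(0,1)\times\{1,\dots,d\}$. Put $t_k:=4^{-k}$ and $H:=\#\{k\le d:U>1-t_k\}$, so that $P(H\ge k)=t_k$ and $\ell_n=d+1$.

Let $\phi$ and $\bar\Phi$ be the standard normal density and upper tail. Set $p:=1/(4d)$, and choose $z$ with $\bar\Phi(z)=p$. Define

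$$
N_k:=\#\{i:H_i\ge k\},\qquad c_k:=t_k+z\sqrt{t_k(1-t_k)/n},\qquad\mathcal T(D_m,(u,j)):=1+\mathbb 1\{N_j/m>c_j\}.
$$

This rule is a stochastically nondecreasing functional of the empirical law of $H$, so it is monotone.

We first bound the modulus. For $m\in\{n-1,n\}$ and $Q\in\mathcal B_m$, write

$$Q(H\ge k)=t_k+\delta_k\sqrt{t_k(1-t_k)/m}.$$

Then $\delta_k$ is the $L^2(P)$ inner product of the standardized indicator of $\{H\ge k\}$ with $\sqrt m\,(dQ/dP-1)$, a function of norm at most $1$. The Gram matrix of these indicators has entries in $[0,2^{-|k-l|}]$, so its operator norm is at most $3$. Hence $|\delta_k|\le1$ and $\sum_k\delta_k^2\le3$.

Since $n\ge16^d$, we have $nt_k\ge4^d$ and $Q(H\ge k)=t_k(1+O(2^{-d}))$. The Berry–Esseen theorem gives, uniformly in $k$ and $Q$,

$$Q^m(N_k/m>c_k)=\bar\Phi(z-\delta_k)+O(2^{-d}).$$

For $|\delta|\le1$, the Mills ratio bound $\phi(z)\le(z+1)p$ and convexity of the exponential give

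$$|\bar\Phi(z-\delta)-p|\le|\delta|\,\phi(z)e^{z|\delta|}\le(z+1)\,p\,(|\delta|+\delta^2e^z).$$

The law of $J$ changes by $O(m^{-1/2})$ in total variation. Also $z\le\sqrt{2\log(4d)}$, so $e^z=O(\sqrt d)$. Averaging over $k$ in (11) yields

$$
\omega_m+n^{-1/2}\le\frac{(z+1)p}{4d}\big(\sqrt{3d}+3e^z\big)+O(2^{-d})=O\Big(p\sqrt{\frac{\log d}d}\Big).\tag{12}
$$

We now bound the error from below. Under $P^n$, the Berry–Esseen theorem also gives $\mathbb P(N_k>(n-1)c_k)=p+O(2^{-d})$. For large $d$, with probability at least $1/2$ none of these $d$ events occurs. Then every leave-one-out budget equals $1$, and $\hat\alpha^{\rm LOO}\ge1/2$. However, $\theta_n=\frac12-\frac p4+O(2^{-d})$. Thus $\mathbb E|\hat\alpha^{\rm LOO}-\theta_n|\ge p/16$ for large $d$. Comparison with (12) proves part 1.

*Part 2.* Let $H=X$ be Bernoulli with parameter $1/4$, and let $B$ be the parity of $\sum_iH_i$. Under a Bernoulli law with parameter $q$, we have $\mathbb EB=(1-(1-2q)^m)/2$. On $\mathcal B_m$, $q=1/4+O(m^{-1/2})$. By (11), $\omega_m$ decays exponentially and $\theta_n\to3/8$.

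The fraction of leave-one-out samples with odd parity is either $\bar H$ or $1-\bar H$, where $\bar H:=\frac1n\sum_iH_i\to1/4$. Hence $\hat\alpha^{\rm LOO}$ approaches the set $\{7/16,5/16\}$. Both points are at distance $1/16$ from $3/8$. ∎

**Proof of Proposition 3.8.** Take $f_m=1-\alpha^\circ$. Replacing a point amounts to one addition and one deletion, so $\beta\le2\,\mathbb E\Delta\le2\gamma_n$ in Lemma B.2. Also $\mathbb E|R_{n-1}(D_{-j})-R_n(D_n)|\le\gamma_n$. Therefore

$$\mathbb E|1-\hat\alpha^\circ-R_n|\le\frac1{2\sqrt n}+2\sqrt{\gamma_n}+\gamma_n=O\big(n^{-1/2}+\sqrt n\,\gamma_n\big).$$

Let $\sigma(v):=\operatorname{sd}(R_n(v,Z))$ for a sample $v$ of size $n-1$. Since $|R_n(D_n)-R_{n-1}(D_{n-1})|\le\Delta$, we have $\mathbb E\sigma(D_{n-1})\le\gamma_n$. Define the nonnegative martingale

$$M_k:=\sqrt n\,\mathbb E[\sigma(D_{n-1})\mid Z_1,\dots,Z_k].$$

By symmetry and Minkowski's inequality, the $k$-th Doob increment of $R_n$ has conditional variance at most $M_{k-1}^2/n$. Lemma B.1 with $\eta_k=0$ gives $\mathbb P(|R_n-\mathbb ER_n|\ge y)\le8\sqrt n\,\gamma_n/y$. Since $\mathbb ER_n=1-\theta_n^\circ$, the claim follows from (5). ∎
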